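# The travelling salesman problem with positional consistency constraints: when can the position variables be dropped?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Consistent Travelling Salesman Problem with positional consistency constraints (CTSP), a client served by several routes must occupy the same position in all of them. Gouveia, Paias and Ponte obtained a formulation without a route index by combining integer aggregated arc variables with binary node position variables. We study whether binary variables are necessary in formulations whose constraints do not depend on the costs. If every client belongs to at most two routes, they are not, and we give a compact formulation without them. If $s$ clients are shared by $m\ge4$ equally long routes that share no other clients, every formulation without them has $2^{\Omega(s)}$ inequalities, whatever continuous variables it uses. For $m=3$ the same bound holds if the formulation must withstand an exponentially small integrality tolerance, and without tolerance a description of polynomial length would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$. For every sufficiently large fixed $m$, a formulation of subexponential size for these instances needs $\Omega(s)$ binary variables. We also prove that the aggregated Fox–Gavish–Graves model is valid when all routes have the same size, which those authors left open.

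**Keywords** Combinatorial optimisation · Travelling salesman problem · Positional consistency · Extended formulations

## 1 Introduction

Routing models are often used to schedule staff, and a task that needs several workers forces their routes to agree. [Subramanyam and Gounaris, 2016] studied agreement in arrival times. [Gouveia et al., 2023] introduced agreement in positions, motivated by a health centre in which doctors and nurses work in fixed time slots. A matheuristic for this problem is given in [Gouveia et al., 2025].

The main modelling contribution of [Gouveia et al., 2023] is the model $APQ$, an aggregated version of the time-dependent model of [Picard and Queyranne, 1978]. Its integer variables count the routes that use an arc in a given position. These counts did not appear sufficient to express consistency, so the authors added a binary variable for each client and position. It is natural to ask whether better constraints, possibly with further continuous variables, could replace these binary variables.

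We show that the answer depends on how many routes share a client. Clients in at most two routes, such as the tasks of a doctor and a nurse, need no binary variables (Theorem 3.1). For the lower bounds we take $m$ equally long routes with $s$ clients common to all and no other shared clients. This is variant v1 of the experiments in [Gouveia et al., 2023]. For formulations whose constraints do not depend on the costs, we prove the following.

- For $m\ge4$, a formulation without binary variables has size $2^{\Omega(s)}$ (Theorem 4.2).
- For $m=3$, the same holds if integrality is checked with a tolerance $2^{-cs}$, for a constant $c>0$. Without tolerance, a description of polynomial length implies $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 4.3).
- For every sufficiently large fixed $m$, a formulation has size $2^{\Omega(s)}$ or uses $\Omega(s)$ binary variables (Theorem 4.4).

Lower bounds on the size of linear formulations go back to [Yannakakis, 1991] and [Fiorini et al., 2015]. For mixed-integer formulations of subexponential size, [Cevallos et al., 2018] showed that the TSP needs $\Omega(n/\log n)$ integer variables, and [Schade et al., 2023] obtained a near-linear bound for stable sets. Such results count all integer variables. They do not apply here, because our formulations receive a cubic number of integer arc variables for free. We must therefore find a wrong solution lying exactly on a coarse grid.

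Our analytic tool pairs a pseudo-expectation with low-degree sums of squares. This strategy is due to [Lee et al., 2015]. Versions giving exponential or nearly exponential bounds were found by [OpenAI, 2026], [Kothari and Lin, 2026] and [Pelleriti and Pokutta, 2026]. We claim no novelty for the mechanism, but include a short proof of the form we need. For large $m$ and no binary variables, our bound could also be derived by rounding from the stable set theorem of the last paper. That argument fails for small $m$, where the grid is too coarse. It also fails with binary variables, since fixing them may leave a flat polyhedron. Our lower bounds overcome these two obstacles.

Section 2 defines the problem and the formulations considered. Section 3 gives the positive results, Section 4 the lower bounds, and Section 5 the conclusions.

## 2 Problem definition and the aggregated model

Node 1 is the depot and nodes $2,\dots,n$ are the clients. Route $l=1,\dots,m$ must visit the nonempty set of clients $V_l$, and $T=1+\max_l|V_l|$. A *schedule* gives each client a position in $\{1,\dots,T-1\}$ so that the clients of each route occupy distinct, consecutive positions. Each route leaves the depot, visits its clients in this order and returns. An arc entering a client has the position of that client, and the returning arc has the next position.

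Let $u_{ij}^k$ be the number of routes using arc $(i,j)$, $i\ne j$, in position $k$. Only arcs leaving the depot have position 1, and only arcs entering it have position $T$. The cost is $\sum C_{ij}u_{ij}^k$. Let $r_j\ge1$ be the number of routes containing node $j$, and $SR_{ij}$ the number containing both $i$ and $j$. The model $APQ$ has $u$ integer, $p$ binary and the constraints

$$\sum_{i,k}u_{ij}^k=r_j\quad\forall j\tag{2.1}$$

$$\sum_iu_{ij}^k=\sum_iu_{ji}^{k+1}\quad\forall j\ge2,\ k<T\tag{2.2}$$

$$\sum_iu_{ij}^k=r_jp_j^k\quad\forall j\ge2,\ k<T\tag{2.3}$$

$$\sum_kp_j^k=1\quad\forall j\ge2,\qquad\sum_{j\in V_l}p_j^k\le1\quad\forall l,k\tag{2.4}$$

$$u\ge0,\qquad\sum_ku_{ij}^k\le SR_{ij}\quad\forall i,j.\tag{2.5}$$

More generally, an *aggregated formulation* is a linear system in the integer variables $u$, some number $B\ge0$ of binary variables, and any number of continuous variables. Its coefficients are arbitrary reals, which may depend on the sets $V_l$ but not on the costs. Its *size* $R$ is its number of inequalities. It is *valid* if:

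1. the vector $u$ of every schedule extends to a feasible solution;
2. for every cost matrix with entries in $[10,14]$, no feasible solution is cheaper than an optimal schedule.

The interval is the cost range of the healthcare application. We do not ask that every feasible solution be a schedule. Without binary variables this is impossible in general, since an average of schedules can be integer.

We denote by $I(m,s)$ any instance in which $s$ clients belong to all $m$ routes and each route has, in addition, the same number (possibly zero) of private clients.

## 3 Simplifying the aggregated model

### 3.1 Clients shared by at most two routes

Call a pair $a=(j,k)$ a *slot* and write $p_a=p_j^k$. We define a graph on the slots, with a quantity $y_e$ for each edge $e$.

- *Succession edges* join $(i,k-1)$ to $(j,k)$, for $i\ne j$ with $SR_{ij}\ge1$. Here $y_e=u_{ij}^k/SR_{ij}$.
- *Conflict edges* join two slots of one client, or two slots with the same position whose clients share a route. Here $y_e=0$.

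For $e=\{a,b\}$ put $\ell_e=p_a+p_b-2y_e$. With continuous variables $\omega_{ca}$ for all pairs of slots, we impose, for every edge $e=\{a,b\}$ and every slot $c$,

$$y_e\le p_a,\qquad y_e\le p_b,\qquad y_e\ge p_a+p_b-1,\tag{3.1}$$

$$\omega_{cc}=0,\qquad|\omega_{ca}-\omega_{cb}|\le\ell_e,\qquad|\omega_{ca}+\omega_{cb}-1|\le1-\ell_e.\tag{3.2}$$

These $O(n^3T^2)$ constraints adapt the compact form of the cycle inequalities for cut and Boolean quadric polytopes ([Barahona and Mahjoub, 1986], [Padberg, 1989]).

**Theorem 3.1.** *Add (3.1)–(3.2) to $APQ$, and make $p_j^k$ continuous for every client with $r_j\le2$. The resulting formulation is valid. The vector $u$ of each feasible solution is the average of the vectors of two schedules.*

*Proof.* A schedule satisfies the new constraints with $y_e=p_ap_b$ and $\omega_{ca}=|p_c-p_a|$.

Consider a feasible solution. By (2.3), every $p_a$ is $0$, $1/2$ or $1$. If both ends of an edge have value $1/2$, then their clients lie in two routes. Hence $y_e\in\{0,1/2\}$ and $\ell_e\in\{1,0\}$.

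Choose a slot $c$ in each component of the subgraph induced by the slots of value $1/2$. By (3.2), $\omega_{ca}$ is binary throughout that component and changes exactly across the edges with $y_e=0$. Put $p'_a=\omega_{ca}$ and $p''_a=1-\omega_{ca}$ there, and $p'_a=p''_a=p_a$ on integer slots. Then

$$p=\tfrac12(p'+p''),\qquad y_e=\tfrac12(p'_ap'_b+p''_ap''_b)\quad\text{for every edge }e.$$

For edges with an integer end, the second identity follows from (3.1).

The conflict edges show that $p'$ and $p''$ give each client at most one position, and hence exactly one by (2.4). They also show that the positions within a route are distinct.

Route $l$ has at most $|V_l|-1$ pairs of clients in adjacent positions, with equality only if its positions are consecutive. Summed over the routes and averaged over $p'$ and $p''$, this number is the total of $u$ on arcs between clients. By (2.1) and (2.2), that total is $\sum_l(|V_l|-1)$. Thus $p'$ and $p''$ are schedules. Their average agrees with $u$ on arcs between clients, and by (2.2)–(2.3) also on the depot arcs. □

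### 3.2 Routes of equal size

The model $AFGG3$ replaces (2.2) by

$$\sum_{i,k}u_{ji}^k=r_j\quad\forall j,\qquad\sum_{i,k}k\,(u_{ji}^k-u_{ij}^k)=r_j\quad\forall j\ge2.\tag{3.3}$$

[Gouveia et al., 2023] showed that it is not valid in general and left open the case of equal route sizes.

**Theorem 3.2.** *If all routes have the same size, $AFGG3$ and $APQ$ have the same feasible solutions.*

*Proof.* Constraints (2.1)–(2.2) imply (3.3). Conversely, take a solution of $AFGG3$. By (2.4), each route has one client in each position. So exactly $m$ arcs enter clients in each position $k<T$.

Add the second equation of (3.3) over all clients. The positions of the $m$ arcs entering the depot then exceed those of the $m$ arcs leaving it by $m(T-1)$ in total. The former therefore all have position $T$, and the latter position 1. Hence each position $k\ge2$ holds exactly $m$ arcs, all of them leaving clients.

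By (3.3), the arcs leaving a client in position $k$ have average position $k+1$. For $k=1$ no position below 2 is available. So the $m$ arcs leaving these clients all have position 2, and they exhaust it. Repeating the argument for $k=2,3,\dots$ gives (2.2). □

## 4 Lower bounds

A polyhedron has *size at most $R$* if it is an affine image of a polyhedron described by equations and at most $R$ inequalities. We write $\mathrm{STAB}(G)$ for the stable set polytope of a graph $G$, and $\mathbf 1$ for an all-ones vector.

### 4.1 Embedding stable sets in the routes

**Lemma 4.1.** *Let $G=(V_G,E_G)$ have no isolated vertices, and let $s\ge15|E_G|+1$. There is an affine map $x\mapsto u(x)$ from $\mathbb R^{V_G}$ to the arc variables of $I(m,s)$ such that:*

*(a) each coordinate of $u(x)$ is an integer constant, or $m$ times one of $x_v$, $1-x_v$, $1-x_v-x_{v'}$;*

*(b) incidence vectors of stable sets are mapped to schedules;*

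*(c) if $x\notin\mathrm{STAB}(G)$, then $u(x)$ is cheaper than every schedule for some costs in $[10,14]$.*

*Proof.* We specify a set of admissible arcs. For each edge $e$, each end $v$ of $e$ and each $k\in\{0,1\}$, take a *link* $L(v,e,k)$. It consists of three common clients, called front, middle and rear. The middle is joined in both directions to the other two and to nothing else.

The links are arranged in a sequence of sections, one for each vertex and each edge. Separator clients lie between consecutive sections and at both ends.

- The section of a vertex $v$ consists of two parallel paths. Path $k$ crosses the links $L(v,e,k)$, $e\ni v$, from front to rear.
- The section of an edge $e=\{v,v'\}$ crosses a link $L(v,e,k)$ and then a link $L(v',e,k')$, both from rear to front. All pairs $(k,k')$ except $(0,0)$ are admissible.

This uses at most $15|E_G|+1$ clients. The depot precedes the first separator. After the last separator, each route follows a fixed chain of the unused common clients, then a fixed chain of its private clients, and returns.

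An admissible route crosses each link in one piece, and the direction of the crossing determines the section. So the route passes through the sections in order and chooses a path $x_v\in\{0,1\}$ at each vertex. At the edge $e$ it must use the remaining links $L(v,e,1-x_v)$ and $L(v',e,1-x_{v'})$. This is possible exactly when $x_v+x_{v'}\le1$.

Admissible routes thus correspond to stable sets. Each admissible arc has a fixed position, and its indicator is $1$, $x_v$, $1-x_v$ or $1-x_v-x_{v'}$. Letting all $m$ routes make the same choices defines $u(x)$ and proves (a) and (b).

For (c), choose $\xi$ such that $\langle\xi,x\rangle$ is below the minimum of $\langle\xi,\cdot\rangle$ on $\mathrm{STAB}(G)$. Give cost $\xi_v$ to the first arc of path 1 of $v$, cost 0 to the other admissible arcs, and a large cost to all other arcs. Then $u(x)$ is cheaper than every schedule. The entries of $u(x)$ and of every schedule sum to $mT$, so we may replace $C_{ij}$ by $12+tC_{ij}$ with $t>0$ small. □

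Given a formulation and a value $\beta$ of its binary variables, let $Q_\beta$ be the set of $x$ for which $(u(x),\beta)$ extends to a solution of the linear system. It has size at most $R$. If the formulation is valid, Lemma 4.1 gives:

$$\text{every stable set lies in some }Q_\beta,\quad\text{and}\quad Q_\beta\cap\tfrac1m\mathbb Z^{V_G}\subseteq\mathrm{STAB}(G)\ \text{ for all }\beta.\tag{4.1}$$

### 4.2 Points that a small polyhedron cannot avoid

We use the following result on random parity equations. We write $[N]=\{1,\dots,N\}$ and $z^S=\prod_{j\in S}z_j$.

**Theorem 4.1** ([Grigoriev, 2001], [Schoenebeck, 2008]). *For every $\varepsilon>0$ there are $\Delta\geq 1$ and $\delta>0$ with the following property. For all large $N$ there are a family $E$ of at least $N$ triples of $[N]$, with no element in more than $\Delta$ triples, signs $b_e$ ($e\in E$), and numbers $Y_S\in[-1,1]$ ($S\subseteq[N]$), such that:*

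*(i) $|\sum_eb_ez^e|\le\varepsilon|E|$ for all $z\in\{\pm1\}^N$;*

*(ii) $Y_\emptyset=1$ and $Y_e=b_e$ for $e\in E$;*

*(iii) the matrix $(Y_{S\triangle S'})_{|S|,|S'|\le\delta N}$ is positive semidefinite.*

The degree bound comes from deleting the few equations of a random system that contain an element of large degree.

We may assume that $[N]$ consists of three *layers* and that each triple meets all three. To arrange this, take three copies of every element and replace each triple by its six versions across the layers. Define $Y_S$ through the elements having an odd number of copies in $S$. Polarisation of the cubic form gives (i) with $9\varepsilon/2$.

Fix $\varepsilon=1/200$. Fix also an integer $q\ge2$ such that $\lambda=2\sqrt q$ satisfies $\lambda^{\delta/2}\ge64$.

Replace each element $j$ by $q$ *bits* $(j,h)$, $h\in[q]$. An *assignment* $w$ gives each bit a sign $w_j(h)$. A *check* $\tau$ consists of one bit $(j,h_j)$ for each element $j$ of a triple $e$. Its value is

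$$\chi_\tau(w)=b_e\prod_{j\in e}w_j(h_j).$$

Let $\mathcal T$ be the set of checks, and $d=|\mathcal T|=q^3|E|=\Theta(N)$. A *pointer* $\pi\in[q]^N$ selects the $|E|$ checks with $h_j=\pi_j$. Their incidence vector is denoted $\mathbf 1_\pi$. By (i),

$$|\langle\mathbf 1_\pi,\chi(w)\rangle|\le\varepsilon|E|\quad\text{for all }w,\pi.\tag{4.2}$$

Below, $w$ and $\pi$ are independent and uniform, and

$$\Psi(w,\pi)=\sum_SY_S\prod_{j\in S}w_j(\pi_j).$$

**Lemma 4.2.** *If $0\le a(w)\le1$ and $0\le f(\pi)\le2$, then $\mathbb E[\Psi af]\ge-2\cdot16^{-N}$.*

*Proof.* For $z\in\{\pm1\}^N$ let $\phi_i(z)=\bigotimes_{j\le i}(1,\lambda^{-1/2}z_j)$. We construct positive semidefinite matrices $Z_i$ of order $2^i$, depending only on $w_1,\dots,w_i$ and $\pi_{i+1},\dots,\pi_N$, such that

$$\phi_i^{\mathsf T}Z_i\phi_i=\mathbb E_{\pi_1,\dots,\pi_i}\Big[f(\pi)\prod_{j\le i}\big(1+z_jw_j(\pi_j)\big)\Big],\qquad\mathbb E\|Z_i\|^2\le4^{i+1}.\tag{4.3}$$

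The norm is the Frobenius norm.

Start with $Z_0=f$. Given $Z_i$, put $M=\mathbb E_{\pi_{i+1}}Z_i$ and $D=\mathbb E_{\pi_{i+1}}[w_{i+1}(\pi_{i+1})Z_i]$. Both $M\pm D$ are positive semidefinite. Define symmetric matrices $X,W$ by $X\pm W=(M\pm D)^{1/2}$, so that $X^2+W^2=M$ and $XW+WX=D$. Set

$$Z_{i+1}=[X,\sqrt\lambda W]^{\mathsf T}[X,\sqrt\lambda W].$$

The identity in (4.3) follows from $(X+z_{i+1}W)^2=M+z_{i+1}D$.

In an eigenbasis of $W$ we have $X_{kk}\ge|W_{kk}|$ and $D_{kk}=2X_{kk}W_{kk}$. Hence $\|W^2\|\le\|D\|/2$, and

$$\|Z_{i+1}\|=\|X^2+\lambda W^2\|\le\|M\|+\sqrt q\,\|D\|.$$

Now $\mathbb E\|M\|^2\le\mathbb E\|Z_i\|^2$. Since the $q$ signs $w_{i+1}(h)$ are independent, $\mathbb E\|D\|^2=\mathbb E\|Z_i\|^2/q$. Minkowski's inequality completes the induction.

Let $Z=Z_N$, and apply to (4.3) the linear functional $z^S\mapsto Y_S$. This gives

$$\mathbb E_\pi[\Psi f]=\sum_{S,S'}Z_{SS'}\lambda^{-(|S|+|S'|)/2}Y_{S\triangle S'}.$$

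By (iii), the terms with $|S|,|S'|\le\delta N$ have a nonnegative sum. There are at most $4^N$ other terms. By Cauchy–Schwarz, their sum is at least $-2^N\lambda^{-\delta N/2}\|Z\|\ge-32^{-N}\|Z\|$. Multiply by $a(w)$ and use $\mathbb E\|Z\|\le2^{N+1}$. □

**Lemma 4.3.** *Let $P\subseteq[-1,1]^{\mathcal T}$ have size at most $2^N$ and contain every $\chi(w)$. For at least half of the pointers, $P$ contains a point within $\ell_\infty$-distance $2^{-N}$ of $\mathbf 1_\pi$.*

*Proof.* Let $\eta_\pi$ be the distance from $\mathbf 1_\pi$ to $P$. By duality there is $\xi_\pi$ with $\|\xi_\pi\|_1\le1$ such that

$$g_\pi(y)=\langle\xi_\pi,\mathbf 1_\pi-y\rangle-\eta_\pi$$

lies in $[0,2]$ on $P$.

Fix a preimage of each $\chi(w)$ in the system describing $P$. By Farkas' lemma, $g_\pi(\chi(w))=\sum_ia_i(w)f_i(\pi)$, with at most $2^N+1$ terms. Here the $a_i$ are the slacks and the constant 1, and $f_i\ge0$. Drop the zero terms and rescale so that $\max a_i=1$. Then $f_i\le2$.

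By (ii) and orthogonality of characters, $\mathbb E_w\Psi=1$ and $\mathbb E_w[\Psi\chi(w)]=\mathbf 1_\pi$. Lemma 4.2 now gives

$$\mathbb E\,\eta_\pi=-\mathbb E[\Psi\,g_\pi(\chi(w))]\le2(2^N+1)16^{-N}\le2^{-N-1}.$$

Markov's inequality finishes the proof. □

### 4.3 Formulations without binary variables

Let $m\ge3$ and $\theta=\min\{3,m-1\}$. We build a graph in which all coordinates except those of the checks can be held at multiples of $1/m$.

The standard reduction from satisfiability to 3-colouring [Garey et al., 1976] gives a graph $H_\tau$ of bounded size for each check. Its nodes are three global palette nodes, the bits of $\tau$, and some private nodes. These graphs have two properties.

- For each $w$, one 3-colouring of all the nodes is proper on every $H_\tau$ with $\chi_\tau(w)=1$.
- Each 3-colouring of all the nodes determines a $w$ such that $\chi_\tau(w)=1$ whenever the colouring is proper on $H_\tau$.

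The graph $G$ has the following vertices and edges. All vertices except the checks receive weights.

- There are vertices $o$ and $o'$, of weights $1-\theta/m$ and $1-3/m$.
- Each check $\tau$ is a vertex, adjacent to $o$ and $o'$.
- For each node $a$ there are vertices $(a,k)$, $k\in\mathbb Z_3$, of weight $1/m$. Together with $o'$ they form a clique.
- For each check $\tau$, each edge $ab$ of $H_\tau$ and each $k\in\mathbb Z_3$, there is a triangle $t_0,t_1,t_2$ with weights $1/m$, $1/m$, $1-2/m$. Its vertices are adjacent to $\tau$, $(a,k)$ and $(b,k)$, respectively.

The graph has $O(N)$ edges. For $g\in\mathbb R^{\mathcal T}$, let $x[g]$ be the point with these weights and with $x_\tau=g_\tau/m$.

**Lemma 4.4.** *(a) If $\chi_\tau(w)=1$ for all $\tau\in\mathcal X$, then $x[\theta\mathbf 1_{\mathcal X}]\in\mathrm{STAB}(G)$.*

*(b) If $x[g]\in\mathrm{STAB}(G)$, then $\langle\mathbf 1_\pi,g\rangle\le\theta(1+\varepsilon)|E|/2$ for all $\pi$.*

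*Proof.* (a) We write the point as the average of stable sets $S_1,\dots,S_m$. Put $\mathcal X$ in $S_1,\dots,S_\theta$, put $o$ in the other sets, and put $o'$ in $S_4,\dots,S_m$. Using the colouring associated with $w$, put $(a,k)$ in the set $S_i$, $i\le3$, with $\mathrm{colour}(a)+i\equiv k\pmod 3$.

For a triangle, let $S_i$ and $S_{i'}$ be the sets containing $(a,k)$ and $(b,k)$.

- If $i=i'$, then $\tau\notin\mathcal X$. Put $t_0$ in $S_i$ and $t_1$ in any other set.
- If $i\ne i'$, put $t_0$ in $S_m$. Put $t_1$ in $S_{i'}$ or, when $i'=m$, in a set other than $S_i$ and $S_m$.

In both cases put $t_2$ in the remaining $m-2$ sets. All the sets are stable and have the required average.

(b) Write $x[g]$ as the mean of a random stable set. This set meets every clique of total weight 1.

Suppose that it contains a check. Then it avoids $o$, an event of probability $\theta/m$. It also avoids $o'$, so it gives each node one colour. For each check $\tau$ that it contains, it avoids the corresponding vertices $t_0$. It then contains $t_1$ or $t_2$ in each of those triangles, so the colouring is proper on $H_\tau$.

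Thus all its checks have value 1 under a single assignment. By (4.2), at most $(1+\varepsilon)|E|/2$ of them are selected by $\pi$. Taking expectations proves (b). □

**Theorem 4.2.** *Let $m\ge4$. There is $c>0$ such that, for all large $s$, every valid aggregated formulation of $I(m,s)$ without binary variables has size at least $2^{cs}$.*

*Proof.* Choose $N=\Theta(s)$ so that Lemma 4.1 applies to $G$, and suppose that $R\le2^{N-1}$. There is only one set $Q=Q_\beta$, and it contains $\mathrm{STAB}(G)$. The polytope

$$P=\{y\in[-1,1]^{\mathcal T}:x[\theta(\mathbf 1+y)/2]\in Q\}$$

has size at most $2^N$. It contains every $\chi(w)$, by Lemma 4.4(a). Lemma 4.3 therefore gives a pointer $\pi$ and a vector $\tilde g$ with

$$x[\tilde g]\in Q,\qquad\big\|\tilde g-\tfrac\theta2g^*\big\|_\infty\le\tfrac\theta2\,2^{-N},\qquad\text{where }g^*=\mathbf 1+\mathbf 1_\pi.\tag{4.4}$$

Here $\theta=3$, so $\tilde g$ overshoots the integer vector $g^*$ by a factor of about $3/2$. This leaves room to correct the error exactly.

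Put $\mu=2/3-1/(10d)$ and $g'=(g^*-\mu\tilde g)/(1-\mu)$. For large $N$, the entries of $g^*-\mu\tilde g$ lie between $0$ and $0.4/d$. Hence $g'\ge0$, and its entries sum to at most 3. So $x[g']$ is a convex combination of $x[0]$ and the points $x[3\cdot\mathbf 1_{\{\tau\}}]$. These all lie in $\mathrm{STAB}(G)$, by Lemma 4.4(a). It follows that

$$x[g^*]=\mu\,x[\tilde g]+(1-\mu)\,x[g']\in Q.$$

This point is $1/m$-integral. But $\langle\mathbf 1_\pi,g^*\rangle=2|E|>\frac32(1+\varepsilon)|E|$, so it is not in $\mathrm{STAB}(G)$. This contradicts (4.1). □

The bound is tight up to the value of $c$. When there are no private clients, the dynamic program of [Held and Karp, 1962], written as a flow problem, gives a valid formulation of size $O(s^22^s)$.

**Theorem 4.3.** *Consider valid aggregated formulations of $I(3,s)$ without binary variables.*

*(a) There is $c>0$ such that, for all large $s$, every such formulation of size below $2^{cs}$ has the following defect. Its linear relaxation contains a solution whose arc variables are all within $2^{-cs}$ of integers and which, for some costs in $[10,14]$, is cheaper than every schedule.*

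*(b) If such formulations exist for all $s$ with rational coefficients and encoding length polynomial in $s$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* (a) Now $\theta=2$, and (4.4) says that $\tilde g$ is within $2^{-N}$ of $g^*$. By Lemma 4.1(a), $u(x[\tilde g])$ is within $2^{1-N}$ of an integer vector. By Lemma 4.4(b), $x[\tilde g]\notin\mathrm{STAB}(G)$. Apply Lemma 4.1(c).

(b) Given a graph $H$, let $G$ be the Cartesian product of $H$ and a triangle. Then $\frac13\mathbf 1\in\mathrm{STAB}(G)$ if and only if $H$ is 3-colourable. By (4.1), this holds if and only if $\frac13\mathbf 1\in Q$. With the formulation as advice, this is a linear feasibility problem of polynomial length. □

### 4.4 Formulations with few binary variables

Once the binary variables are fixed, $Q_\beta$ may contain only a small fraction of the stable sets and need not be full-dimensional. We reach the grid by a pigeonhole argument on differences. The repeated use of shattering in Step 2 follows the idea of the convexified Sauer–Shelah theorem [Szarek and Talagrand, 1997].

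**Theorem 4.4.** *There is $m_0$ such that, for each $m\ge m_0$, some $c>0$ has the following property. For all large $s$, every valid aggregated formulation of $I(m,s)$ satisfies $B+\log_2R\ge cs$.*

*Proof.* Let $G$ now have a vertex $(\tau,\alpha)$ for each check $\tau$ and each assignment $\alpha$ of its three bits. Two vertices are adjacent if they disagree on a bit. This graph has $O(N)$ edges, so we may take $N=\Theta(s)$. Suppose that $B+\log_2R=o(N)$ along a sequence of instances.

Let $\psi(w)$ be the incidence vector of the stable set $\{(\tau,w|_\tau)\}$. Define the linear maps

$$(\Pi x)_\tau=\sum_\alpha\chi_\tau(\alpha)x_{\tau,\alpha},\qquad\iota(t)_{\tau,\alpha}=\chi_\tau(\alpha)t_\tau/8.$$

Then $\Pi\psi(w)=\chi(w)$ and $\Pi\iota(t)=t$.

Given an assignment $w^0$, let $\sigma_\tau$ be the product of its signs on $\tau$. With coordinatewise products, $\sigma\chi(w)=\chi(w^0w)$. Put

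$$F_\pi(y)=\langle\mathbf 1_\pi-q^{-3}\mathbf 1,\ \sigma y\rangle.$$

We choose $w^0$ in Step 4. Since $q^{-3}\mathbf 1=\mathbb E\,\mathbf 1_\pi$, inequality (4.2) gives $|F_\pi(\chi(w))|\le2\varepsilon|E|$ for any choice.

A point of $\mathrm{STAB}(G)$ whose coordinates sum to 1 on every check is a convex combination of the $\psi(w)$. To contradict (4.1), it therefore suffices to find a $1/m$-integral point $x$ in some $Q_\beta$ that has these sums and satisfies $F_\pi(\Pi x)>2\varepsilon|E|$.

**Step 1: a symmetric body inside one $Q_\beta$.** Choose $\beta$ so that $A=\{w:\psi(w)\in Q_\beta\}$ has density at least $2^{-B}$, and write $Q=Q_\beta$.

Multiply the three layers of a uniform assignment $w$ by signs, and average $\psi$ over the four sign patterns with a prescribed product $\pm1$. The result is

$$\tfrac18\mathbf 1\pm\iota(\chi(w)).\tag{4.5}$$

Next, colour the bits with a constant number $\kappa$ of colours, so that distinct bits of two equal or intersecting checks have different colours. Checks with the same set of colours are then disjoint.

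For each of the $L=\binom\kappa3$ sets $\Gamma$ of three colours, take an independent uniform assignment $w^\Gamma$. Multiply its colour classes by signs, in all ways whose product over $\Gamma$ is a prescribed $\pm1$. Averaging $\psi$ over these patterns and over $\Gamma$ gives

$$\tfrac18\mathbf 1\pm\iota(\zeta/L).\tag{4.6}$$

Here $\zeta_\tau=\chi_\tau(w^\Gamma)$, where $\Gamma$ is the colour set of $\tau$. The vector $\zeta$ is uniform in $\{\pm1\}^{\mathcal T}$.

These four averages involve a bounded number of assignments, each uniformly distributed. Replace each one by a nearest member of $A$. Since $A$ has density $2^{-o(N)}$, concentration of measure on the cube shows that, with probability $1-o(1)$, only $o(N)$ checks are affected.

There are $2^{o(N)}$ possibilities for the set $J$ of affected checks together with the values of all the new assignments on them. Fix a most likely possibility. Let a bar denote setting the coordinates in $J$ to zero. We obtain a set $A_1$ of assignments and a set $A_2$ of vectors $\zeta$, both of density $2^{-o(N)}$, and fixed vectors $x_1^\pm,x_2^\pm$ such that

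$$x_1^\pm\pm\iota(\bar\chi(w))\in Q\quad(w\in A_1),\qquad x_2^\pm\pm\iota(\bar\zeta/L)\in Q\quad(\zeta\in A_2).$$

The average $x^0$ of the four fixed vectors equals $1/8$ outside $J$ and sums to 1 on every check. Moreover, $Mx^0$ is integer for the constant $M=2^{\kappa+4}L$. Define

$$\mathcal S=\{y\in[-1,1]^{\mathcal T}:y_J=0,\ x_1^++\iota(y)\in Q,\ x_1^--\iota(y)\in Q\},$$

$$K_1=\mathrm{conv}\{\bar\chi(w):w\in A_1\},\qquad K_2=\mathrm{conv}\{\bar\zeta/L:\zeta\in A_2\},$$

$$K=(K_1-K_1)+(K_2-K_2),\qquad\mathcal D=(\mathcal S-\mathcal S)+(K_2-K_2).$$

The sets $K\subseteq\mathcal D$ are convex and symmetric. Averaging four points of $Q$ gives

$$x^0+\iota(t)/4\in Q\quad\text{for all }t\in\mathcal D.\tag{4.7}$$

By (4.6), $\zeta/L$ is an average of vectors $\chi(w)$. Hence $|F_\pi|\le8\varepsilon|E|+o(N)$ on $K$.

**Step 2: controlling most coordinates.** Fix an integer $\nu$ so large that, with $\Lambda=2^\nu L$,

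$$(81\Lambda)^{(2/3)^\nu d}\le\Theta:=e^{N/(64\Delta^2)}.$$

Since $d\le q^3\Delta N$, the number $\nu$ is an absolute constant. We claim that there is $I\subseteq\mathcal T\setminus J$, omitting at most $(2/3)^\nu d$ further checks, such that:

> every $t\in\mathbb R^I$ is the restriction of a vector in $\Lambda\|t\|_\infty K$, which can be chosen integer if $t$ is integer.

By the Sauer–Shelah lemma, a family of density $2^{-o(N)}$ on $\Omega(N)$ coordinates takes all sign patterns on some third of them, rounded up. Apply this to $A_2$ outside $J$ to obtain a set $I_1$. Keep the subfamily with the most frequent pattern on $I_1$. Its density on the remaining coordinates is no smaller. Repeat to obtain $I_2,\dots,I_\nu$, and let $I$ be the union of these sets.

The half-differences $(\bar\zeta-\bar\zeta')/2$ within the $i$-th family lie in $LK$ and have entries in $\{0,\pm1\}$. They vanish on $I_1,\dots,I_{i-1}$ and take every value in $\{0,\pm1\}^{I_i}$.

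Match $t$ on $I_1,I_2,\dots$ in turn. A remaining discrepancy of norm $\rho$ is matched on $I_i$ by $\rho$ times a convex combination of these half-differences. In the integer case it is matched by a sum of $\rho$ of them. The discrepancy at most doubles at each stage, which proves the claim.

**Step 3: rounding differences.** Put $m_0=\max\{M,256\Lambda\}$ and $\gamma=32/(M\lfloor m/M\rfloor)$. For $m\ge m_0$ we have $\gamma\le1/(4\Lambda)$.

Let $\|\cdot\|_K$ be the norm on $\mathrm{span}\,K$ with unit ball $K$. The space $Z=\{z\in\mathrm{span}\,K:z_I=0\}$ has dimension at most $(2/3)^\nu d$. Take a $1/2$-net of its dual unit ball and extend the functionals by Hahn–Banach. This gives at most $5^{\dim Z}\le\Theta$ functionals $\xi$, with $|\xi|\le1$ on $K$ and $\|z\|_K\le2\max_\xi\xi(z)$ on $Z$.

Fix $y_0\in K_1$ and let

$$\mathcal S'=\{y\in\mathcal S:\ y-y_0\in\mathrm{span}\,K,\ \ \xi(y-y_0)\le1\text{ for all these }\xi\}.$$

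This polytope contains $K_1$ and has size at most $2R+2d+\Theta$.

For $y\in\mathcal S'$, round $(y-y_0)_I$ to the nearest multiples of $2\gamma$. Apply Step 2 to the rounded vector and to the remainder. We obtain

$$y-y_0=g(y)+g'(y)+z(y),\qquad g(y)\in2\gamma\mathbb Z^{\mathcal T}\cap3\Lambda K,\quad g'(y)\in K/4,\quad z(y)\in Z.$$

Each chosen functional is at most $5\Lambda$ on $z(y)$, so $\|z(y)\|_K\le10\Lambda$. This ball of $Z$ is covered by $(81\Lambda)^{\dim Z}\le\Theta$ balls of radius $1/4$.

Suppose that $z(y)$ and $z(y')$ lie in the same small ball. Then $t=(g(y)-g(y'))/2$ satisfies

$$t\in\gamma\mathbb Z^{\mathcal T},\qquad t=\tfrac12(y-y'+k)\ \text{ for some }k\in K,\qquad\text{and hence }t\in\mathcal D.\tag{4.8}$$

**Step 4: choosing the pair.** The polytope $\mathcal S'+[-1,1]^J$ contains $\chi(w)$ for every $w\in A_1$. A random choice shows that $2^{o(N)}$ translates $w^0A_1$ cover all assignments.

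Take the convex hull of the corresponding sign-changed copies of this polytope. It contains every $\chi(w)$. By the disjunctive formulation of [Balas, 1998], its size is at most $2^{o(N)}\Theta\le2^N$.

By Lemma 4.3, for half of the pointers the functional $\langle\mathbf 1_\pi-q^{-3}\mathbf 1,\cdot\rangle$ reaches $(1-q^{-3})|E|-o(1)$ on this hull, and hence on one of the copies. A single $w^0$ serves a fraction $2^{-o(N)}$ of all pointers, and we use it to define $F_\pi$. For each of these pointers there is $y(\pi)\in\mathcal S'$ with $F_\pi(y(\pi))\ge\frac34|E|$.

Among them, a class forming a fraction at least $2^{-o(N)}/\Theta$ of all pointers has $z(y(\pi))$ in the same small ball. Fix one point $y'$ arising from this class.

The function $\pi\mapsto F_\pi(y')$ has mean zero, and changing one coordinate of $\pi$ changes it by at most $2\Delta$. By McDiarmid's inequality, it reaches $|E|/4$ with probability at most $e^{-N/(32\Delta^2)}=\Theta^{-2}$. So the class contains a pointer $\pi$ with $F_\pi(y')<|E|/4$. For $y=y(\pi)$, the vector $t$ in (4.8) satisfies

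$$F_\pi(t)\ge\tfrac12\big(\tfrac34-\tfrac14-8\varepsilon\big)|E|-o(N)\ge|E|/5.$$

Finally, let $\mu=M\lfloor m/M\rfloor/m\ge1/2$, take any $w\in A$, and put

$$x=\mu\big(x^0+\iota(t)/4\big)+(1-\mu)\psi(w).$$

By (4.7), $x\in Q$. Its coordinates sum to 1 on every check, and $mx$ is integer by the choice of $M$ and $\gamma$. Moreover,

$$F_\pi(\Pi x)\ge|E|/40-\varepsilon|E|-o(N)>2\varepsilon|E|.$$

This is the required contradiction. □

The number of binary variables in Theorem 4.4 is tight up to a logarithmic factor when $T$ is polynomial in $s$. In $APQ$, the position variables of private clients are automatically integer. For each common client, it suffices to make binary, for every binary digit, the sum of the $p_j^k$ over the positions $k$ in which that digit is 1 (see [Vielma and Nemhauser, 2011]). This gives a compact formulation with $s\lceil\log_2T\rceil$ binary variables.

## 5 Conclusions

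We examined whether the binary position variables of the aggregated model can be removed. For clients in at most two routes they can be made continuous, at the price of polynomially many constraints. For clients common to four or more routes, no formulation of subexponential size with cost-independent constraints can do without binary variables. This includes the five-route configuration v1 of [Gouveia et al., 2023].

The lower bounds also cover models whose integer variables are aggregated arc counts $\sum_ku_{ij}^k$ and aggregated flows $\sum_kku_{ij}^k$, since both are integer combinations of $u$. In particular, for $m\ge4$ no compact aggregated single commodity flow model for these instances can dispense with further integer variables.

Three points are not settled here. For three routes, our unconditional bound needs a positive, exponentially small tolerance, and the bound without tolerance is conditional. The constant $m_0$ in Theorem 4.4 is large, and we do not know whether $\Omega(s)$ binary variables are already necessary for four routes. Finally, all the bounds are asymptotic, and we have not tested computationally whether the formulation of Theorem 3.1 is faster than $APQ$.
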